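# A Short Proof of the Risk Bound for One-Class SVM and Related Algorithms with Fixed Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vert and Vert bounded the excess $L_2$-regularized risk of support vector machines (SVM) and related algorithms that use a Gaussian kernel of small bandwidth and a fixed regularization parameter. We give a short, self-contained proof of their theorem. The approximation error is handled by one convolution. The sample error is compared with a quadratic form in random signs, whose moments are at most those of a squared Gaussian variable. The proof needs no covering numbers, variance bounds or localization, and no tail inequality other than Markov's. It gives explicit constants, removes one term from the original bound, and improves the resulting rate for the one-class SVM.

**Keywords:** Regularization, Gaussian kernel RKHS, One-class SVM, Convex loss functions, Contraction principle.

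## 1. Introduction

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be drawn independently from a distribution $P$ on $\mathbb R^d\times\{-1,1\}$. This paper concerns the estimator

$$\hat f_{\phi,\sigma}=\arg\min_{f\in\mathcal H_\sigma}\left\{\frac1n\sum_{i=1}^n\phi(Y_if(X_i))+\lambda\|f\|_{\mathcal H_\sigma}^2\right\}.\tag{1}$$

Here $\phi$ is a convex loss, and $\mathcal H_\sigma$ is the reproducing kernel Hilbert space (RKHS) of

$$k_\sigma(z,z')=k_\sigma(z-z')=\kappa_\sigma\exp\left(-\frac{\|z-z'\|^2}{2\sigma^2}\right),\qquad\kappa_\sigma=(\sqrt{2\pi}\,\sigma)^{-d}.$$

Vert and Vert (2006) proved that when $\lambda$ is fixed and $\sigma$ decreases slowly enough, $\hat f_{\phi,\sigma}$ nearly minimizes the $\phi$-risk penalized by the squared $L_2$ norm. From this they derived the consistency of the one-class SVM for density level sets. Their proof relies on two substantial results of Steinwart and Scovel (2007): a covering number estimate for the Gaussian RKHS, and an oracle inequality based on local Rademacher complexities.

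We know of no other published proof of the whole theorem, but later work can shorten its probabilistic part. Sridharan et al. (2008) obtained a sample error of order $1/n$ for objectives such as (1), using local Rademacher complexities without covering numbers. The simplest version of that argument known to us (Bach, 2024, Chapter 4) localizes to a sublevel set of the risk, and there applies symmetrization, contraction and McDiarmid's inequality. Algorithmic stability gives the same order up to a logarithm (Klochkov and Zhivotovskiy, 2021). Nguyen-Cung and Nguyen (2026) removed this logarithm through a moment inequality proved by weak type estimates and interpolation. The order of our sample error bound is therefore not new.

Our contribution is a proof that needs neither localization nor a concentration theorem. Strong convexity supplies a negative quadratic term. We keep this term inside the supremum while we symmetrize and contract, and then complete the square. The closest earlier argument is that of Lecué and Rigollet (2014), who perform these two operations on the Laplace transform of a penalized process in order to study aggregation; see also Kanade et al. (2022). Liang et al. (2015) call such penalized suprema offset Rademacher complexities, and compute them as quadratic forms in the signs for linear regression. We prove the contraction step too, in a few lines. For the approximation error, we smooth the target at bandwidth exactly $\sigma/\sqrt2$, which avoids any comparison between the norms of different Gaussian RKHS.

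Section 2 states the results, and Sections 3 to 5 contain the proof. Section 6 gives the improved rate for the one-class SVM. Section 7 shows that the conventions under which we read the original statement cannot be dropped.

## 2. Notations and Main Results

We fix $\lambda>0$ and a convex loss $\phi:\mathbb R\to[0,+\infty)$, and write $L(s)$ for its Lipschitz constant on $[-s,s]$. We assume that $X$ has a density $\rho$ bounded by $M$, and let $\eta(z)=P(Y=1\mid X=z)$. The support of $\rho$ need not be compact. The two regularized risks are

$$R_{\phi,\sigma}(f)=\mathbb E_P[\phi(Yf(X))]+\lambda\|f\|^2_{\mathcal H_\sigma},\qquad R_{\phi,0}(f)=\mathbb E_P[\phi(Yf(X))]+\lambda\|f\|^2_{L_2}.$$

The objective in (1) is denoted by $\widehat R_{\phi,\sigma}$, and the infimum of $R_{\phi,0}$ over measurable functions by $R^*_{\phi,0}$. We abbreviate

$$r=\sqrt{\frac{\phi(0)}\lambda},\qquad\Lambda=L\left(r\sqrt{\kappa_\sigma}\right),\qquad t=\frac{\Lambda^2\kappa_\sigma}{\lambda n}.$$

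The limit of the estimator is obtained by pointwise minimization.

**Lemma 1** *Let $f_{\phi,0}(z)$ be the minimizer over $\alpha\in\mathbb R$ of*

$$G_z(\alpha)=\rho(z)\left[\eta(z)\phi(\alpha)+(1-\eta(z))\phi(-\alpha)\right]+\lambda\alpha^2.$$

*Then $f_{\phi,0}$ is measurable, minimizes $R_{\phi,0}$, and satisfies $f_{\phi,0}^2\le r^2\rho$.*

**Proof** Since $G_z$ is strictly convex and coercive, it has a unique minimizer. This minimizer exceeds $a$ exactly when $G_z(b)<G_z(a)$ for some rational $b>a$, which gives measurability. Optimality follows from $R_{\phi,0}(f)=\int G_z(f(z))\,dz$. Finally, $\lambda f_{\phi,0}(z)^2\le G_z(f_{\phi,0}(z))\le G_z(0)=\rho(z)\phi(0)$. ■

**Definition 2 (Modulus of continuity)** *For a measurable function $f$ and $h\ge0$, let*

$$\omega(f,h)=\sup_{\|v\|\le h}\|f(\cdot+v)-f\|_{L_1}.$$

The result to be proved is Theorem 3 of Vert and Vert (2006).

**Theorem 3 (Main Result)** *Let $0<p<2$ and $\delta>0$. For the given loss $\phi$, there are constants $K_1,\ldots,K_4$, depending only on $p,\delta,\lambda,d$ and $M$, such that for all $\sigma_1>\sigma>0$, $n\ge1$ and $x\ge1$, with probability greater than $1-e^{-x}$,*

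$$\begin{aligned}R_{\phi,0}(\hat f_{\phi,\sigma})-R^*_{\phi,0}\le{}&K_1\Lambda^{\frac4{2+p}}\left(\frac1\sigma\right)^{\frac{[2+(2-p)(1+\delta)]d}{2+p}}\left(\frac1n\right)^{\frac2{2+p}}+K_2\Lambda^2\left(\frac1\sigma\right)^d\frac xn\\&+K_3\frac{\sigma^2}{\sigma_1^2}+K_4\,\omega(f_{\phi,0},\sigma_1).\end{aligned}\tag{2}$$

*When $\sigma\le1$, the same holds for every $x>0$.*

The original statement leaves the range of $x$ unspecified, and its proof covers $x\ge1$ and small $\sigma$ (Lemma 16 there). That proof also uses $\phi\ge0$ and produces constants that depend on $\phi$. Theorem 3 thus contains every case established there. We deduce it from a sharper bound, in which $p$, $\delta$ and $\sigma_1$ do not appear.

**Theorem 4** *Let $K_4=(1+\sqrt{d/2})\,M\,L(r\sqrt M)$. For all $\sigma>0$, $n\ge1$ and $x>0$, with probability greater than $1-e^{-x}$,*

$$R_{\phi,0}(\hat f_{\phi,\sigma})-R^*_{\phi,0}\le(4x+2)\,t+K_4\,\omega(f_{\phi,0},\sigma).\tag{3}$$

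*Moreover, with probability at least $2/3$, the bound holds with $3\min\{t,4\sqrt{\phi(0)t}\}$ in place of $(4x+2)t$.*

The second assertion serves only to reach $x<1$ in Theorem 3.

## 3. Two Properties of Convolution with the Gaussian Kernel

Let $\tau=\sigma/\sqrt2$. The first property is the usual description of an RKHS by a feature map (Steinwart and Christmann, 2008, Theorem 4.21). Steinwart and Scovel (2007) and Vert and Vert (2006, Lemma 12) also use it to build approximating functions.

**Lemma 5** *If $u\in L_2(\mathbb R^d)$, then $k_\tau*u\in\mathcal H_\sigma$ and $\|k_\tau*u\|_{\mathcal H_\sigma}\le\|u\|_{L_2}$. If $f\in\mathcal H_\sigma$, then $\|f\|_{L_2}\le\|f\|_{\mathcal H_\sigma}$.*

**Proof** Let $e_z=k_\tau(z-\cdot)$, and let $V$ be the closed span of these functions in $L_2$. We have $(k_\tau*u)(z)=\langle u,e_z\rangle_{L_2}$, so the map $u\mapsto k_\tau*u$ has null space $V^\perp$. Equip its range with the inner product carried over from $V$. Since $k_\tau*k_\tau=k_\sigma$, the image of $e_z$ is $k_\sigma(z,\cdot)$, which therefore represents evaluation at $z$. By uniqueness of the RKHS, the range is $\mathcal H_\sigma$, and the first claim follows. For the second, write $f=k_\tau*u$ with $u\in V$. Young's inequality gives $\|f\|_{L_2}\le\|u\|_{L_2}=\|f\|_{\mathcal H_\sigma}$. ■

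The estimator will be compared with the single function

$$g=k_\tau*f_{\phi,0}.$$

At this bandwidth, the RKHS penalty of $g$ is no larger than the $L_2$ penalty of $f_{\phi,0}$. Only the loss remains to be controlled, for which we repeat the classical smoothing estimate used in Lemma 14 of Vert and Vert (2006).

**Lemma 6** *We have $\|g\|_{\mathcal H_\sigma}\le r$ and $R_{\phi,\sigma}(g)\le R^*_{\phi,0}+K_4\,\omega(f_{\phi,0},\sigma)$.*

**Proof** Lemmas 5 and 1 give $\|g\|_{\mathcal H_\sigma}\le\|f_{\phi,0}\|_{L_2}\le r$. Also, $|f_{\phi,0}|\le r\sqrt M$, and hence $|g|\le r\sqrt M$. Therefore

$$R_{\phi,\sigma}(g)-R^*_{\phi,0}\le\mathbb E_P\left[\phi(Yg(X))-\phi(Yf_{\phi,0}(X))\right]\le M\,L(r\sqrt M)\,\|g-f_{\phi,0}\|_{L_1}.$$

A translation by $v$ can be cut into at most $1+\|v\|/\sigma$ translations of length at most $\sigma$. Since $\int\|v\|k_\tau(v)\,dv\le\tau\sqrt d$, we get

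$$\|g-f_{\phi,0}\|_{L_1}\le\int k_\tau(v)\,\|f_{\phi,0}(\cdot-v)-f_{\phi,0}\|_{L_1}\,dv\le\left(1+\sqrt{d/2}\right)\omega(f_{\phi,0},\sigma).\qquad■$$

## 4. Proof of Theorems 3 and 4

In this section and the next, we write $\hat f=\hat f_{\phi,\sigma}$, and norms and inner products are those of $\mathcal H_\sigma$. Let $B=\{f\in\mathcal H_\sigma:\|f\|\le r\}$ and $Z_i=(X_i,Y_i)$, and put

$$\ell_f(z,y)=\phi(yf(z))-\phi(yg(z)),\qquad\Delta=\sup_{f\in B}\left\{\mathbb E_P[\ell_f]-\frac1n\sum_{i=1}^n\ell_f(Z_i)-\lambda\|f-g\|^2\right\}.$$

Since $g\in B$, we have $\Delta\ge0$. All our suprema over $B$ are measurable, because $B$ is separable and the expressions maximized are continuous in $f$.

**Lemma 7** *For every sample, $R_{\phi,\sigma}(\hat f)\le R_{\phi,\sigma}(g)+\Delta$.*

**Proof** First, $\hat f\in B$, because $\lambda\|\hat f\|^2\le\widehat R_{\phi,\sigma}(\hat f)\le\widehat R_{\phi,\sigma}(0)=\phi(0)$. Next, for $0<s<1$, the convexity of $\phi$ gives

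$$\widehat R_{\phi,\sigma}(\hat f)\le\widehat R_{\phi,\sigma}\big((1-s)\hat f+sg\big)\le(1-s)\widehat R_{\phi,\sigma}(\hat f)+s\widehat R_{\phi,\sigma}(g)-\lambda s(1-s)\|\hat f-g\|^2.$$

Rearranging, dividing by $s$ and letting $s\to0$, we obtain

$$\widehat R_{\phi,\sigma}(\hat f)-\widehat R_{\phi,\sigma}(g)\le-\lambda\|\hat f-g\|^2.\tag{4}$$

It remains to insert (4) in the identity

$$R_{\phi,\sigma}(\hat f)-R_{\phi,\sigma}(g)=\mathbb E_P[\ell_{\hat f}]-\frac1n\sum_{i=1}^n\ell_{\hat f}(Z_i)+\widehat R_{\phi,\sigma}(\hat f)-\widehat R_{\phi,\sigma}(g).\qquad■$$

The only probabilistic input is the next lemma, proved in Section 5.

**Lemma 8** *If $t>0$, then $\mathbb E\,e^{\Delta/(4t)}\le\sqrt2$ and $\mathbb E\Delta\le\min\{t,4\sqrt{\phi(0)t}\}$.*

**Proof of Theorem 4** By Lemmas 5, 7 and 6, in this order,

$$R_{\phi,0}(\hat f)\le R_{\phi,\sigma}(\hat f)\le R_{\phi,\sigma}(g)+\Delta\le R^*_{\phi,0}+K_4\,\omega(f_{\phi,0},\sigma)+\Delta.$$

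If $t=0$, then $\ell_f=0$ for all $f\in B$, and so $\Delta=0$. Otherwise, Lemma 8 and Markov's inequality give

$$\Pr\big(\Delta>(4x+2)t\big)\le\sqrt2\,e^{-x-1/2}<e^{-x},\qquad\Pr\Big(\Delta>3\min\{t,4\sqrt{\phi(0)t}\}\Big)\le\frac13.\qquad■$$

**Proof of Theorem 3** Let $c=\lambda(2\pi)^{d/2}$, so that $t=\Lambda^2\sigma^{-d}/(cn)$, and let $q=2/(2+p)\in(1/2,1)$. We take $K_4$ from Theorem 4, and

$$K_1=3(16\phi(0))^{1-q}c^{-q},\qquad K_2=6/c,\qquad K_3=0.$$

Note that $\omega(f_{\phi,0},\sigma)\le\omega(f_{\phi,0},\sigma_1)$. If $x\ge1$, then $(4x+2)t\le6xt$, which is the second term of (2).

If $x<1$ and $\sigma\le1$, then $2/3>1-e^{-x}$, and we use the second assertion of Theorem 4. A minimum is at most a weighted geometric mean, so

$$3\min\{t,4\sqrt{\phi(0)t}\}\le3\,t^{2q-1}\big(4\sqrt{\phi(0)t}\big)^{2-2q}=K_1\Lambda^{\frac4{2+p}}\left(\frac1\sigma\right)^{\frac{2d}{2+p}}\left(\frac1n\right)^{\frac2{2+p}}.$$

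Since $\sigma\le1$, this is at most the first term of (2). ■

## 5. Proof of Lemma 8 (sample error)

We need a version of the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) that allows an additive term. Its proof combines the usual identity for the sum of two suprema (see Meir and Zhang, 2003) with the two-point case of the classical weak majorization inequality.

**Lemma 9** *Let $A,u,v$ be bounded real functions on $B$ such that, for all $f,f'\in B$,*

$$|u(f)|\le|v(f)|\qquad\text{and}\qquad|u(f)-u(f')|\le|v(f)-v(f')|.$$

*If $\varepsilon$ is a uniform random sign and $\Psi:\mathbb R\to\mathbb R$ is convex and nondecreasing, then*

$$\mathbb E\,\Psi\Big(\sup_B(A+\varepsilon u)\Big)\le\mathbb E\,\Psi\Big(\sup_B(A+\varepsilon v)\Big).$$

**Proof** Let $a\ge b$ be the two numbers $\sup_B(A\pm u)$, and let $a'\ge b'$ be the two numbers $\sup_B(A\pm v)$. We have

$$a=\sup_f\{A(f)+|u(f)|\},\qquad a+b=\sup_{f,f'}\{A(f)+A(f')+|u(f)-u(f')|\},$$

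and likewise for $v$. Hence $a\le a'$ and $a+b\le a'+b'$. With $s=a'-a\ge0$, convexity and then monotonicity give

$$\Psi(a)+\Psi(b)\le\Psi(a+s)+\Psi(b-s)\le\Psi(a')+\Psi(b').\qquad■$$

**Proof of Lemma 8** Let $\Psi$ be convex and nondecreasing. Let $Z_1',\ldots,Z_n'$ be a second sample and $\varepsilon_1,\ldots,\varepsilon_n$ be uniform signs, all independent of each other and of the first sample.

*Symmetrization.* We write $\mathbb E_P[\ell_f]=\mathbb E\,\ell_f(Z_i')$ and apply Jensen's inequality. We then exchange $Z_i$ and $Z_i'$ whenever $\varepsilon_i=-1$, which preserves the law of the two samples. This gives

$$\begin{aligned}\mathbb E\Psi(\Delta)&\le\mathbb E\Psi\left(\sup_{f\in B}\left\{\frac1n\sum_i\varepsilon_i\big(\ell_f(Z_i')-\ell_f(Z_i)\big)-\lambda\|f-g\|^2\right\}\right)\\&\le\mathbb E\Psi\left(\sup_{f\in B}\left\{\frac2n\sum_i\varepsilon_i\ell_f(Z_i)-\lambda\|f-g\|^2\right\}\right).\end{aligned}$$

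The second inequality holds by convexity of $\Psi$, because the first supremum is at most the average of two variables that are each distributed as the second.

*Contraction.* By the reproducing property, the functions in $B$ are bounded by $r\sqrt{\kappa_\sigma}$. By the definition of $\Lambda$, the functions

$$u_i(f)=\frac2n\ell_f(Z_i),\qquad v_i(f)=\frac{2\Lambda}n\big(f(X_i)-g(X_i)\big)$$

therefore satisfy the hypotheses of Lemma 9. For $i=1,\ldots,n$ in turn, we condition on everything except $\varepsilon_i$, collect the other terms in $A$, and replace $u_i$ by $v_i$. The result is

$$\mathbb E\Psi(\Delta)\le\mathbb E\Psi(D),\tag{5}$$

where

$$D=\sup_{f\in B}\left\{\langle W,f-g\rangle-\lambda\|f-g\|^2\right\},\qquad W=\frac{2\Lambda}n\sum_i\varepsilon_ik_\sigma(X_i,\cdot).$$

*Completing the square.* We have $\|W\|^2=4\lambda t\,Q$, with

$$Q=\frac1n\sum_{i,j}c_{ij}\varepsilon_i\varepsilon_j,\qquad c_{ij}=\frac{k_\sigma(X_i,X_j)}{\kappa_\sigma}\in[0,1].$$

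Completing the square gives the first of the following bounds, and $\|f-g\|\le2r$ gives the second:

$$D\le\frac{\|W\|^2}{4\lambda}=tQ,\qquad D\le2r\|W\|=4\sqrt{\phi(0)tQ}.\tag{6}$$

*Moments.* We finish as in the classical proof of Khintchine's inequality. Let $N_1,\ldots,N_n$ be independent standard Gaussian variables, so that $0\le\mathbb E\varepsilon_i^k\le\mathbb EN_i^k$ for every integer $k\ge0$. Given the sample, expand $\mathbb EQ^m$ for an integer $m\ge0$. No term decreases if we replace each $c_{ij}$ by $1$ and each $\varepsilon_i$ by $N_i$. Hence

$$\mathbb EQ^m\le\mathbb E\left(\frac1{\sqrt n}\sum_iN_i\right)^{2m}=\mathbb EN_1^{2m}.$$

In particular $\mathbb EQ\le1$ and $\mathbb E\sqrt Q\le1$, and summing the exponential series gives $\mathbb Ee^{Q/4}\le\mathbb Ee^{N_1^2/4}=\sqrt2$. Both claims now follow from (5) and (6), with $\Psi(s)=e^{s/(4t)}$ and $\Psi(s)=s$. ■

## 6. The Case of the One-Class SVM

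The argument that gave (4), applied to $R_{\phi,0}$ and its minimizer, shows that

$$\lambda\|f-f_{\phi,0}\|_{L_2}^2\le R_{\phi,0}(f)-R^*_{\phi,0}\qquad\text{for all }f\in L_2(\mathbb R^d).\tag{7}$$

As in Vert and Vert (2006), the risk bound thus controls the $L_2$ distance to the limit. The one-class SVM corresponds to $\eta\equiv1$ and $\phi(u)=\max(1-u,0)$. Here $L\le1$, and $f_{\phi,0}$ is the truncated density $\rho_\lambda=\min\{\rho/(2\lambda),1\}$.

**Corollary 10** *Suppose that $\omega(\rho,h)\le c_1h^\beta$ for all $h\ge0$, where $0<\beta\le1$. The one-class SVM with $\sigma=n^{-1/(\beta+d)}$ satisfies*

$$\|\hat f_{\phi,\sigma}-\rho_\lambda\|_{L_2}^2=O_P\left(n^{-\frac\beta{\beta+d}}\right).$$

**Proof** Truncation is $1$-Lipschitz, so $\omega(\rho_\lambda,\sigma)\le c_1\sigma^\beta/(2\lambda)$. By (3) and (7), the squared distance is $O_P(\sigma^{-d}/n+\sigma^\beta)$. ■

The exponent $\beta/(\beta+d)$ is strictly larger than the exponent $2\beta/(4\beta+(2+\beta)d)$ approached in the original paper.

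## 7. Remarks on the Statement of Theorem 3

Section 2 made explicit three conventions of the original proof. The following examples, which play no part in our proof, show that (2) is false without them.

**Remark 11 (Range of $x$ and $\sigma$)** For $x<1$, the condition $\sigma\le1$ can be replaced by any fixed upper bound on $\sigma$, at the cost of a factor in $K_1$. It cannot be removed. Take the hinge loss, $\eta\equiv1/2$ and $n=1$, so that $f_{\phi,0}=0$. Once $\kappa_\sigma\le2\lambda$, we have $\hat f_{\phi,\sigma}=Y_1k_\sigma(X_1,\cdot)/(2\lambda)$, and the excess risk equals $(2\sqrt\pi\,\sigma)^{-d}/(4\lambda)$ for every sample. With $p=1$, $x=1/\sigma$ and $\sigma_1=\sigma^{d+1}$, the right-hand side of (2) is $o(\sigma^{-d})$ as $\sigma\to\infty$.

**Remark 12 (Sign of the loss)** Take $\phi(u)=e^{-u}-u$, $\eta\equiv1/2$, $n=x=1$, and $\rho$ uniform on a cube. Then $f_{\phi,0}=0$, and $\hat f_{\phi,\sigma}=aY_1k_\sigma(X_1,\cdot)$ with $2\lambda a=-\phi'(a\kappa_\sigma)\ge1$. The expected loss is $\mathbb E_P\cosh\hat f_{\phi,\sigma}(X)$. Integrating over the ball of radius $\sigma$ around $X_1$ shows that it exceeds $\exp(c'\sigma^{-d})$ for some $c'>0$ and all small $\sigma$. The right-hand side of (2) is at most $\exp(O(\sigma^{-d/2}))$.

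**Remark 13 (Dependence on the loss)** Replacing $\phi$ by $a^2\phi(\cdot/a)$ multiplies $\hat f_{\phi,\sigma}$, $f_{\phi,0}$ and $\Lambda$ by $a$, and the risks by $a^2$. Suppose that the constants did not depend on $\phi$. For fixed $\sigma$, we could divide (2) by $a^2$, let $a\to\infty$, and then let $n\to\infty$, to obtain $\inf_BR_{\phi,0}=R^*_{\phi,0}$. By (7), $f_{\phi,0}$ would be an $L_2$ limit of functions in $B$, which are uniformly Lipschitz. This fails for the one-class SVM with $\rho$ uniform on a cube.
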